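# Sharp simultaneous coverage of smoothed Bayesian bootstrap intervals for central and extreme quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the simultaneous coverage error of smoothed Bayesian bootstrap (Banks, 1988) intervals for quantiles, with iid continuous data and fractional order statistic endpoints whose indices are nonrandom. For any set of quantile indices in $(\tau_0,1-\tau_0)$, finite or infinite, the error is at most an absolute constant times $\min\{\gamma(1+n\tau_0)^{-3/2},(1+n\tau_0)^{-1/2}\}$, where $\gamma$ is the Csörgő–Révész constant of the population. A single interval attains this order for every $n\ge2$, $\tau_0$, and $\gamma$. The previous bound was $O(n^{-3/2}[\log(n)]^3)$, for one central quantile. Under a von Mises-type condition, smoothing with an estimated reference distribution reduces the error to $o((1+n\tau_0)^{-3/2})$, which vanishes even for extreme quantiles.

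*Keywords and phrases:* credible bands, Csörgő–Révész constant, extreme quantiles, fractional order statistics

*MSC subject classifications:* Primary 62G30, secondary 62G15, 62G32

## 1 Introduction

This paper compares posterior and coverage probabilities when the continuity-corrected Bayesian bootstrap (CCBB) of Banks (1988) is used for many population quantiles at once. The data are iid and continuous, and the interval endpoints are fractional order statistics with nonrandom indices. For one central quantile and a twice continuously differentiable density, Kaplan and Hofmann (2019, Thm. 2) bound the difference between the two probabilities by $O(n^{-3/2}[\log(n)]^3)$. We show that for quantile indices in $(\tau_0,1-\tau_0)$, the worst-case difference is, up to absolute constants,

$$
\min\left\{\frac{\gamma}{(1+n\tau_0)^{3/2}},\ \frac{1}{(1+n\tau_0)^{1/2}}\right\}. \tag{1}
$$

Here $\gamma$ is the constant of Csörgő and Révész (1978), which is at most one for every log-concave density.

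This strengthens the earlier theorem in four ways. First, the logarithmic factor disappears, and the remaining rate is sharp. Second, the bound does not depend on the number of quantiles, so it covers bands over a continuum. Third, it holds for every $n\ge2$ and every $\tau_0\in[0,1/2)$, and so includes intermediate and extreme quantiles. Fourth, for central quantiles, a positive Lipschitz density near those quantiles is enough for $O(n^{-3/2})$ error.

Kaplan and Hofmann (2019) leave open how the CCBB behaves for extreme quantiles, and they suggest trying an estimated, non-uniform reference distribution there. We address both points under a von Mises-type condition. The CCBB's error at extreme quantiles has an explicit limit, which is usually nonzero. With an estimated reference, one posterior has error $o((1+n\tau_0)^{-3/2})$ for all $\tau_0$ together.

For a single central quantile, some frequentist methods already have faster rates than $n^{-3/2}$, and we do not claim to improve on those rates. The interpolated intervals of Beran and Hall (1993) and Hutson (1999) have $O(n^{-1})$ error. Analytic calibration reduces this to $O(n^{-3/2})$ for the former (Ho and Lee, 2005) and $O(n^{-3/2}[\log(n)]^3)$ for the latter (Goldman and Kaplan, 2017). Using bandwidths, Ho and Lee (2005) reach $O(n^{-25/14})$ and Chen and Hall (1993) reach $O(n^{-2})$.

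Less is known for several quantiles. Bands with integer order statistic endpoints are distribution-free, and Breth (1979) relates them to posterior probabilities. With fractional endpoints, Goldman and Kaplan (2018) obtain $O(n^{-1})$ joint coverage error for a fixed number of central quantiles. We know of no earlier $O(n^{-3/2})$ bound that is uniform in the number of quantiles. For one extreme quantile, asymptotically valid methods specific to the tail exist (e.g., Chernozhukov and Fernández-Val, 2011). Our estimated reference requires no choice between central and extreme approximations.

Our proofs use the classical comparison of quasi-arithmetic means (Hardy, Littlewood, and Pólya, 1952, Ch. 3), and our estimator is a local version of that of Pickands (1975). The main new step is Lemma 1. It shows that observations next to long spacings have exponentially small influence on any bounded monotone function of a uniform sample. Its ingredients, integration by parts and the effect of deleting one point, are familiar from point process theory (e.g., Last and Penrose, 2017).

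Section 2 defines the posteriors and the error measure. Section 3 treats the CCBB, and Section 4 treats other reference distributions. Section 5 compares the theory with existing simulations, and Section 6 concludes. All proofs are in Appendix A.

**Notation.** The sample is $\mathbf Y=(Y_1,\ldots,Y_n)$, with $n\ge2$, cumulative distribution function (CDF) $F_Y$, and quantile function $Q$. Sampling probability and expectation are $\mathrm P$ and $\mathrm E$. We write $\mathbb 1\{\cdot\}$ for an indicator, $a_+=\max(a,0)$, $\operatorname{logit}(u)=\log[u/(1-u)]$, and $\phi$ for the standard normal density. Constants $C$ may change from line to line. Unless stated otherwise, they depend only on their subscripts.

## 2 Setup

**Assumption A1.** The $Y_i$ are iid, and $F_Y$ is continuous on $\mathbb R$ and strictly increasing on $\{y:0<F_Y(y)<1\}$.

Let $Y_{n:1}<\cdots<Y_{n:n}$ be the order statistics. For $1\le k\le n-1$ and $0\le\epsilon\le1$, set

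$$
Y_{n:k+\epsilon}=(1-\epsilon)Y_{n:k}+\epsilon Y_{n:k+1}. \tag{2}
$$

A *band* over a set $T\subset(0,1)$ is a statement

$$
B=\{Y_{n:\underline x(\tau)}\le Q(\tau)\le Y_{n:\overline x(\tau)}\text{ for all }\tau\in T\}, \tag{3}
$$

where $\underline x,\overline x:T\to[1,n]$ are arbitrary nonrandom functions. Either inequality may be omitted at any $\tau$. If $T$ is a single point, then (3) is an ordinary one-sided or two-sided interval.

A *reference* is a continuous, strictly increasing function $G:(0,1)\to\mathbb R$, thought of as a quantile function. It defines the weighted mean

$$
M_G(a,b;\epsilon)=G^{-1}\big((1-\epsilon)G(a)+\epsilon G(b)\big). \tag{4}
$$

To draw a CDF $F$ from the $G$-smoothed Bayesian bootstrap, draw $(p_1,\ldots,p_{n+1})\sim\mathrm{Dir}(1,\ldots,1)$ and set

$$
F(Y_{n:k+\epsilon})=M_G(p_1+\cdots+p_k,\ p_1+\cdots+p_{k+1};\ \epsilon). \tag{5}
$$

Outside the sample range, extend $F$ to any continuous CDF that is strictly increasing on its support interval. The extension does not affect (3). Denote the resulting posterior by $\pi_G(\cdot\mid\mathbf Y)$. The identity reference $\mathrm{id}(u)=u$ gives the CCBB posterior $\pi_s$, which is Banks's (1988) smoothing of the Bayesian bootstrap of Rubin (1981).

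Let $U_1,\ldots,U_n$ be iid $\mathrm{Unif}(0,1)$, and define a random continuous path on $[1,n]$ by

$$
Z_G(k+\epsilon)=M_G(U_{n:k},U_{n:k+1};\epsilon). \tag{6}
$$

Under A1, the sampling distribution of $x\mapsto F_Y(Y_{n:x})$ is that of $Z_Q$. Its posterior distribution under $\pi_G$ is that of $Z_G$, because uniform spacings are $\mathrm{Dir}(1,\ldots,1)$. In particular, $\pi_s(B\mid\mathbf Y)$ does not depend on $\mathbf Y$, so indices giving a desired credibility level can be fixed before seeing the data.

Fix $\tau_0\in[0,1/2)$, and let $m=n\tau_0$ throughout. Let $[z]$ denote the path $z$ clipped to $[\tau_0,1-\tau_0]$. A set $A$ of continuous paths is *increasing* if $z\in A$ and $z'\ge z$ pointwise imply $z'\in A$. Our error measure is

$$
\Delta(G,\tilde G)=\sup_{A\text{ increasing, Borel}}\big|\mathrm P([Z_G]\in A)-\mathrm P([Z_{\tilde G}]\in A)\big|. \tag{7}
$$

If $T\subset(\tau_0,1-\tau_0)$, then (3) says that the clipped path lies in $A_1\cap A_2$, where

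$$
A_1=\{z:z(\overline x(\tau))\ge\tau\ \ \forall\tau\in T\},\qquad A_2=\{z:z(\underline x(\tau))\le\tau\ \ \forall\tau\in T\}.
$$

Both sets are closed, and both $A_1$ and $A_1\setminus A_2$ are increasing. Hence, under A1,

$$
|\mathrm P(B)-\pi_G(B\mid\mathbf Y)|\le2\Delta(Q,G)\quad\text{for every band over }T\subset(\tau_0,1-\tau_0). \tag{8}
$$

The measure $\Delta$ also covers other monotone statements, such as "at most $j$ of these lower limits are too high."

## 3 Results for the CCBB

For references with positive continuous derivatives, let $\gamma(G,\tilde G)$ be the smallest $\gamma\in[0,\infty]$ such that

$$
\left|\log\frac{G'(u)}{\tilde G'(u)}-\log\frac{G'(v)}{\tilde G'(v)}\right|\le\gamma\,|\operatorname{logit}(u)-\operatorname{logit}(v)|\quad\text{for all }u,v\in(0,1). \tag{9}
$$

For other references, set $\gamma(G,\tilde G)=\infty$. Write $\gamma(Q)=\gamma(Q,\mathrm{id})$. When the density $f_Y$ is positive and differentiable on its support, $\gamma(Q)$ is the Csörgő–Révész constant $\sup_u|J(u)|$, where

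$$
J(u)=u(1-u)\frac{Q''(u)}{Q'(u)}=-u(1-u)\frac{f_Y'(Q(u))}{f_Y(Q(u))^2}. \tag{10}
$$

Uniform distributions have $\gamma(Q)=0$. Log-concave densities have $\gamma(Q)\le1$ (see Dümbgen, Kolesnyk, and Wilke, 2017). The Pareto distribution with $Q(u)=(1-u)^{-\xi}$ has $\gamma(Q)=1+\xi$.

Theorem 1 is our main result. Let $r(\gamma,m)=\min\{\gamma(1+m)^{-3/2},(1+m)^{-1/2}\}$, as in (1).

**Theorem 1.** *There are absolute constants $0<c_0<C_0<\infty$ such that the following hold for all $n\ge2$ and $\tau_0\in[0,1/2)$.*

*(i) Under A1, $\Delta(Q,\mathrm{id})\le C_0\,r(\gamma(Q),m)$. Thus every band over any $T\subset(\tau_0,1-\tau_0)$ satisfies*

$$
|\mathrm P(B)-\pi_s(B\mid\mathbf Y)|\le2C_0\,r(\gamma(Q),m).
$$

*(ii) Let $\gamma>0$ and $Q'(u)=[u/(1-u)]^\gamma$, so that $\gamma(Q)=\gamma$. There are $\tau\in(\tau_0,1-\tau_0)$ and $x\in[1,n]$ such that*

$$
\pi_s(Y_{n:x}\le Q(\tau)\mid\mathbf Y)-\mathrm P(Y_{n:x}\le Q(\tau))\ge c_0\,r(\gamma,m).
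$$

Together, the two parts say that the worst band is only a constant factor worse than the worst single interval. Some restriction on the events in (7) is necessary. If $Q$ is strictly convex, then $Z_{\mathrm{id}}$ is piecewise linear while $Z_Q$ is not, so their distributions are mutually singular.

For central quantiles, only local smoothness matters.

**Corollary 1.1.** *Let the $Y_i$ be iid with continuous CDF, and fix $0<\tau_1\le\tau_2<1$. Suppose that on a neighborhood of $[Q(\tau_1),Q(\tau_2)]$ there is a positive density that is Hölder continuous with exponent $\beta\in(0,1]$. Then, uniformly over all bands with $T\subset[\tau_1,\tau_2]$,*

$$
\mathrm P(B)=\pi_s(B\mid\mathbf Y)+O(n^{-1/2-\beta}).
$$

The case $\beta=1$ and $\tau_1=\tau_2$ gives Theorem 2(iii) of Kaplan and Hofmann (2019) without the logarithmic factor and under a weaker assumption.

Theorem 1(ii) concerns a worst case. To obtain the leading error for a given distribution, we use a von Mises-type condition in both tails.

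**Assumption A2.** The function $Q$ is twice continuously differentiable with $Q'>0$, and $J$ in (10) extends continuously to $[0,1]$.

The normal, logistic, exponential, Student $t$, and Pareto distributions all satisfy A2.

**Theorem 2.** *Let A1 and A2 hold, and fix $\epsilon\in(0,1)$. Let $k$ and $\tau$ depend on $n$, and define*

$$
e_n=\mathrm P(Y_{n:k+\epsilon}\le Q(\tau))-\pi_s(Y_{n:k+\epsilon}\le Q(\tau)\mid\mathbf Y).
$$

*(i) If $\sigma^2\equiv n\tau(1-\tau)\to\infty$ and $(k-n\tau)/\sigma\to z\in\mathbb R$, then*

$$
e_n=-\epsilon(1-\epsilon)\phi(z)J(\tau)\,\sigma^{-3}+o(\sigma^{-3}).
$$

*(ii) Suppose $n\tau\to\mu\in(0,\infty)$ and $k\ge1$ is fixed. Let $S_1<S_2<\cdots$ be the points of a unit-rate Poisson process. Let*

$$
K_j=[(1-\epsilon)S_k^{1+j}+\epsilon S_{k+1}^{1+j}]^{1/(1+j)},
$$

*with $K_{-1}=S_k^{1-\epsilon}S_{k+1}^{\epsilon}$. Then $e_n\to\mathrm P(K_{J(0)}\le\mu)-\mathrm P(K_0\le\mu)$. This limit is zero if and only if $J(0)=0$.*

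The upper tail follows by applying the theorem to $-Y_i$. The normal distribution has $J(0)=-1$, so even there the CCBB has incorrect limiting coverage for extreme quantiles.

## 4 Results for other reference distributions

If $Q$ is an affine function of $G$, then $Z_Q=Z_G$. In that case all bands have exactly matching posterior and coverage probabilities. Theorem 3 shows that this agreement is stable when the reference is only approximately right.

**Theorem 3.** *Let A1 hold with $\gamma(Q)\le\Gamma<\infty$, and let $G$ be a reference with $\delta\equiv\gamma(Q,G)\le1$. For all $n\ge2$, $\tau_0\in[0,1/2)$, and $c\in(0,1]$,*

$$
\Delta(Q,G)\le C_\Gamma\,c^{-2\Gamma-3}\,\delta\,(1+m)^{-3/2}+8c\,e^{-m/2}.
$$

*In particular, $\Delta(Q,G)\le C_\Gamma\,\delta^{1/(2\Gamma+4)}(1+m)^{-3/2}$.*

We now estimate the reference from the same sample. Let $\Lambda(z)=1/(1+e^{-z})$, $\hat q(z)=Y_{n:\lceil n\Lambda(z)\rceil}$, $h=n^{-1/10}$, and $z_n=\log(n)/4$. For $|z|\le z_n$, define

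$$
\hat\kappa(z)=\frac1h\log\frac{\hat q(z+h)-\hat q(z)}{\hat q(z)-\hat q(z-h)}, \tag{11}
$$

or $\hat\kappa(z)=0$ if either difference is zero. Set $\hat\kappa(z)=\hat\kappa(z_n)$ for $z>z_n$ and $\hat\kappa(z)=\hat\kappa(-z_n)$ for $z<-z_n$. The estimated reference is

$$
\hat G(u)=\int_0^{\operatorname{logit}(u)}\exp\left\{\int_0^y\hat\kappa(z)\,dz\right\}dy. \tag{12}
$$

The values of $h$ and $z_n$ are chosen for convenience and are not optimized. Below, $\Delta(Q,\hat G)$ means (7) evaluated with the realized $\hat G$ held fixed.

**Theorem 4.** *Under A1 and A2, there is a nonrandom sequence $\eta_n\to0$, depending on $F_Y$, such that with probability at least $1-2n^{-2}$,*

$$
\Delta(Q,\hat G)\le\eta_n(1+n\tau_0)^{-3/2}\quad\text{for all }\tau_0\in[0,1/2).
$$

The indices of a $1-\alpha$ credible band now depend on the data through $\hat G$. Corollary 4.1 allows for this dependence.

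**Corollary 4.1.** *Let A1 and A2 hold. Let $(B_\theta)_{\theta\in\Theta}$, with $\Theta\subset\mathbb R$, be a nonrandom family of bands over $T\subset(\tau_0,1-\tau_0)$ that widen as $\theta$ increases. If $\hat\theta$ is a statistic with $\pi_{\hat G}(B_{\hat\theta}\mid\mathbf Y)=1-\alpha$ almost surely, then*

$$
|\mathrm P(B_{\hat\theta})-(1-\alpha)|\le2\eta_n(1+m)^{-3/2}+2n^{-2}.
$$

*This is $o((1+m)^{-3/2})$, uniformly in $\alpha$, $\tau_0$, and the family of bands.*

For example, a credible interval $[Y_{n:\hat x},\infty)$ of level exactly $1-\alpha$ exists whenever $\tau^n\le1-\alpha\le1-(1-\tau)^n$. Its coverage error tends to zero uniformly over all such $(\tau,\alpha)$, and it is $o(n^{-3/2})$ for fixed $\tau$. By Theorem 2, the CCBB generally has neither property.

## 5 Illustrations

We report no new simulations, but Theorem 2 can be compared with Table 2 of Kaplan and Hofmann (2019). That table has $n=18$ and lower confidence limits of nominal level $0.95$.

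Theorem 2(i) predicts that the error has the sign of $-J(\tau)$. The exponential distribution has $J(u)=u$, which predicts undercoverage. Their coverage probabilities at $\tau=0.2$, $0.25$, and $0.9$ are $0.947$, $0.949$, and $0.945$. For the normal distribution, $J$ is negative below the median and positive above it. Their corresponding values are $0.956$, $0.951$, and $0.947$.

Their largest CCBB errors occur at $\tau=0.99$, where the endpoint index is $17.77$. After reflection, this corresponds to $k=1$, $\epsilon=0.23$, and $\mu=0.18$ in Theorem 2(ii), with $J(0)=-1$ for both distributions. Writing $\rho=\epsilon/(1-\epsilon)$, the predicted coverage error is

$$
-\mu e^{-\mu}\int_0^1\Big[e^{-\mu(1-v)/\rho}-e^{-\mu(v^{-1/\rho}-1)}\Big]dv\approx-0.06.
$$

Their simulated errors are $-0.060$ for the exponential and $-0.052$ for the normal.

## 6 Conclusion

For bands with nonrandom fractional indices, the worst-case coverage error of the CCBB has order (1), however many quantiles are involved. Under A2, an estimated reference gives a smaller order of error and removes the limiting error at extreme quantiles.

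Our results do not cover quantile differences, shortest credible intervals, or endpoints beyond the sample range. The sequence $\eta_n$ also depends on $F_Y$. Its rate under second-order tail conditions, and good finite-sample choices of $h$ and $z_n$, remain to be studied.

## A Proofs

### A.1 Lemmas

In Sections A.1–A.5 we rescale by $n$, so that $X_i=nU_i$ is uniform on $(0,n)$. References become functions of $y=nu$, and paths are clipped to $[m,n-m]$. This does not change $\Delta$. Let

$$
\lambda_0(y)=\log\frac{y}{n-y},\qquad s(y)=1+\min(y,n-y).
$$

Let $d_i^+$ and $d_i^-$ be the distances from $X_i$ to its right and left neighbors, counting $0$ and $n$ as neighbors. A *cell* is a closed interval between consecutive observations. Index $i$ is *active* if $X_i$ is the left endpoint of a cell that meets $[m,n-m]$.

Call $\Phi:(0,n)^n\to[0,1]$ *admissible* if it is locally Lipschitz and nondecreasing in each coordinate. Given such a $\Phi$ and weights $W_i=W_i(\mathbf X)\ge0$, write

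$$
\nu(W_i)=\mathrm E\sum_{i=1}^nW_i\,\partial_i\Phi(\mathbf X).
$$

We write $\nu\{\cdot\}$ when the weights are indicators. The integral of $\partial_i\Phi$ over the $i$th coordinate is at most one. Therefore, if $W_i\le\bar W_i$ and $\bar W_i$ does not depend on $X_i$, then

$$
\nu(W_i)\le n^{-1}\sum_{i=1}^n\mathrm E\bar W_i. \tag{13}
$$

**Lemma 1.** *Let $\ell\ge1$, and let $I\subset(0,n)$ be an interval of length at most $\ell$ whose distance from $\{0,n\}$ is at least $\ell-1$. For every admissible $\Phi$ and every $r\ge0$,*

$$
\nu\{X_i\in I,\ d_i^+\ge r\}\le C\ell^{-1/2}e^{-r/7}.
$$

*Proof.* First suppose $r\ge\ell/8$. On the stated event, $(X_i,X_i+r)$ contains one of the 17 intervals $(\inf I+jr/2,\ \inf I+(j+1)r/2)$, $0\le j\le16$. That interval lies in $(0,n)$ and contains no $X_{i'}$ with $i'\ne i$. By (13), the left side is at most $17e^{-r(n-1)/(2n)}\le17e^{-r/4}$. This suffices because $\ell\le8r$.

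If $r<\ell/8$ and $\ell<8$, then the bound of one from (13) suffices. We may therefore assume $\ell\ge8$ and $r<\ell/8$.

Let $w(y)$ equal one within distance $\ell/4$ of $I$, equal zero beyond distance $\ell/2$, and be linear in between. Take $0<h\le\ell/4$ and a nondecreasing function $\psi$ on the nonnegative integers. Define

$$
N_y=\#\{j:X_j\in(y,y+h)\},\qquad H=\int w(y)\psi(N_y)\,dy,\qquad v_i=H-H^{(i)},
$$

where $H^{(i)}$ is $H$ computed with $X_i$ deleted. Each $v_i$ is nonnegative and Lipschitz in $\mathbf X$. All windows $(y,y+h)$ with $w(y)>0$ lie within $3\ell/4<\ell-1$ of $I$. Thus $v_i$ vanishes when $X_i$ is near $0$ or $n$, and each such $N_y$ is distributed as $N\sim\mathrm{Binomial}(n,h/n)$.

Since $H^{(i)}$ does not depend on $X_i$, we have $\partial_iv_i=\partial_iH$. Adding $t$ to all observations changes $H$ to $\int w(y+t)\psi(N_y)\,dy$. Hence, almost everywhere,

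$$
\sum_i\partial_iv_i=\int w'(y)\psi(N_y)\,dy=\frac4\ell(D_1-D_2).
$$

Here $D_1$ and $D_2$ are the integrals of $\psi(N_y)-\mathrm E\psi(N)$ over the two intervals of length $\ell/4$ on which $w$ rises and falls.

If $|y-y'|\ge h$, then given $N_y=j$, the count $N_{y'}$ is binomial with $n-j$ trials and a success probability that does not depend on $j$. So $\mathrm E[\psi(N_{y'})\mid N_y]$ is nonincreasing in $N_y$, and $\operatorname{Cov}(\psi(N_y),\psi(N_{y'}))\le0$. It follows that $\mathrm ED_j^2\le(\ell/4)(2h)\operatorname{Var}\psi(N)$. Integrating by parts in each coordinate and using $0\le\Phi\le1$,

$$
\nu(v_i)=-\mathrm E\Big[\Phi\sum_i\partial_iv_i\Big]\le6\sqrt{h\operatorname{Var}\psi(N)/\ell}. \tag{14}
$$

We apply (14) three times. First take $\psi(N)=N$ and $h=1$. Then $v_i=1$ whenever $X_i\in I$, so $\nu\{X_i\in I\}\le6\ell^{-1/2}$. This settles $r<1$. For $1\le r<\ell/8$, let $\rho=e^{-r/3}$.

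Second, take $\psi(N)=(N-1)_+$ and $h=2\rho$. Then $\operatorname{Var}\psi(N)\le\mathrm E[N(N-1)]\le4\rho^2$. Suppose $X_i\in I$ and $d_i^-\le\rho$. The left neighbor of $X_i$ is then an observation, and both points lie in the window for every $y\in(X_i-2\rho,X_i-\rho)$. Thus $v_i\ge\rho$, and

$$
\nu\{X_i\in I,\ d_i^-\le\rho\}\le C\sqrt{\rho/\ell}.
$$

Third, take $\psi(N)=\mathbb 1\{N\ge1\}$ and $h=r$. Then $\operatorname{Var}\psi(N)\le e^{-r}$. Suppose $X_i\in I$, $d_i^->\rho$, and $d_i^+\ge r$. Then $X_i$ is alone in the window for every $y\in(X_i-\rho,X_i)$. Again $v_i\ge\rho$, so

$$
\nu\{X_i\in I,\ d_i^->\rho,\ d_i^+\ge r\}\le6\rho^{-1}\sqrt{re^{-r}/\ell}.
$$

The last two bounds sum to at most $C\ell^{-1/2}(1+\sqrt r)e^{-r/6}\le C\ell^{-1/2}e^{-r/7}$. □

**Lemma 2.** *For every $p\ge0$ and every admissible $\Phi$,*

$$
\nu\left(\mathbb 1\{i\text{ active}\}\frac{(1+d_i^+)^p}{s(X_i)}\right)\le C_p(1+m)^{-3/2}.
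$$

*Proof.* If $i$ is active, then $1+m\le s(X_i)+d_i^+\le s(X_i)(1+d_i^+)$. The weight is therefore at most

$$
\frac{(1+d_i^+)^{p+2}}{s(X_i)}\min\left\{1,\frac{s(X_i)^2}{(1+m)^2}\right\}.
$$

For $\ell=1,2,4,\ldots$, the set $\{y:\ell\le s(y)<2\ell\}$ consists of at most two intervals to which Lemma 1 applies. Integrating that lemma's tail bound over $r$ gives

$$
\nu\big(\mathbb 1\{\ell\le s(X_i)<2\ell\}(1+d_i^+)^{p+2}\big)\le C_p\ell^{-1/2}.
$$

The total is thus at most $C_p\sum_\ell\ell^{-3/2}\min\{1,4\ell^2/(1+m)^2\}$. Splitting the sum at $\ell=1+m$ gives two geometric series, each at most $C(1+m)^{-3/2}$. □

**Lemma 3.** *Let $g>0$ and $\lambda$ be continuous on $(0,n)$, and let $G_t(y)=\int_{n/2}^yge^{t\lambda}$.*

*(i) If $\lambda$ is nondecreasing on $[a,b]$, then $M_{G_t}(a,b;\epsilon)$ is nondecreasing in $t$. Hence, for references with positive continuous derivatives, $M_G(a,b;\epsilon)\le M_{\tilde G}(a,b;\epsilon)$ whenever $\tilde G'/G'$ is nondecreasing on $[a,b]$.*

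*(ii) Let $\omega(y)=\max_{[a,b]}\lambda-\min_{[a,b]}\lambda$. If $\lambda$ is nondecreasing, one may instead take $\omega(y)=\lambda(b)-\lambda(y)$. Suppose $V$ is a finite measurable function such that*

$$
V(a,b)\ge\int_a^b\omega(y)\frac{G_t'(y)}{G_t'(a)}\,dy\quad\text{for all }a<b\text{ and }t\in[t_0,t_1]. \tag{15}
$$

*Then, with $V_i=\mathbb 1\{i\text{ active}\}V(X_i,X_i+d_i^+)$,*

$$
\Delta(G_{t_0},G_{t_1})\le(t_1-t_0)\sup_{\Phi\text{ admissible}}\nu(V_i).
$$

*Proof.* The mean $M=M_{G_t}(a,b;\epsilon)$ solves

$$
(1-\epsilon)\int_a^MG_t'=\epsilon\int_M^bG_t'. \tag{16}
$$

By the implicit function theorem, $M$ is continuously differentiable in $(t,a,b,\epsilon)$. We have $\partial_bM\ge0$ and

$$
G_t'(M)\,\partial_aM=(1-\epsilon)G_t'(a),\qquad G_t'(M)\,\partial_tM=\epsilon\int_M^b\lambda G_t'-(1-\epsilon)\int_a^M\lambda G_t'.
$$

By (16), any constant may be subtracted from $\lambda$ in the last expression. For nondecreasing $\lambda$, subtracting $\lambda(M)$ gives $\partial_tM\ge0$. The second claim in (i) is the case $g=G'$ and $\lambda=\log(\tilde G'/G')$.

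Subtracting $\min_{[a,b]}\lambda$ or $\max_{[a,b]}\lambda$ instead gives

$$
-(1-\epsilon)\int_a^b(\lambda-\min\lambda)G_t'\ \le\ G_t'(M)\,\partial_tM\ \le\ (1-\epsilon)\int_a^b(\max\lambda-\lambda)G_t'.
$$

With either choice of $\omega$, using $\partial_tM\ge0$ for the second, we obtain

$$
|\partial_tM|\le V(a,b)\,\partial_aM. \tag{17}
$$

Let $\Psi$ be a $[0,1]$-valued nondecreasing function of the path that is Lipschitz in the supremum norm. Put $\Phi_t(\mathbf X)=\Psi([Z_{G_t}(\mathbf X)])$. This function is admissible for each $t$ and locally Lipschitz in $(t,\mathbf X)$, so it is differentiable almost everywhere.

Fix a point of differentiability with distinct $X_i$, and let $\mathbf V=(V_1,\ldots,V_n)$ be evaluated there. As $h\downarrow0$,

$$
[Z_{G_{t\pm h}}(\mathbf X)]\le[Z_{G_t}(\mathbf X+h\mathbf V)]+o(h)\quad\text{uniformly on }[1,n].
$$

On cells that meet $[m,n-m]$, this follows from (17) and $\partial_bM\ge0$. On other cells, the two clipped paths equal the same constant for small $h$. Applying $\Psi$ gives $|\partial_t\Phi_t|\le\sum_iV_i\,\partial_i\Phi_t$. Integrating over $t$ and $\mathbf X$,

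$$
\big|\mathrm E\Psi([Z_{G_{t_1}}])-\mathrm E\Psi([Z_{G_{t_0}}])\big|\le(t_1-t_0)\sup_\Phi\nu(V_i)\equiv D.
$$

Finally, let $A$ be an increasing Borel set, and let $K\subset A$ be compact and nonempty. Define

$$
\Psi_j(z)=\Big(1-j\min_{z'\in K}\max_x\,(z'(x)-z(x))_+\Big)_+.
$$

Each $\Psi_j$ is nondecreasing and Lipschitz. As $j\to\infty$, it converges to the indicator of $\{z:z\ge z'\text{ for some }z'\in K\}$, a set lying between $K$ and $A$. Hence $\mathrm P([Z_{G_{t_1}}]\in K)\le\mathrm P([Z_{G_{t_0}}]\in A)+D$. By inner regularity, $K$ can be replaced with $A$. Exchanging $t_0$ and $t_1$ in this argument completes the proof. □

### A.2 Proof of Theorem 1

*Proof.* **Part (i), first bound.** Let $\gamma=\gamma(Q)<\infty$ and $G_t'=e^{t\lambda_0}$, so that $Z_{G_0}=Z_{\mathrm{id}}$. By (9) and Lemma 3(i), $Z_{G_{-\gamma}}\le Z_Q\le Z_{G_\gamma}$. Therefore

$$
\Delta(Q,\mathrm{id})\le\max\{\Delta(G_{-\gamma},G_0),\ \Delta(G_0,G_\gamma)\}.
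$$

The reflection $y\mapsto n-y$, $x\mapsto n+1-x$ exchanges $G_t$ with $G_{-t}$ and maps increasing sets to complements of increasing sets. The two terms are thus equal, and we consider only $t\in[-\gamma,0]$.

For such $t$, the function $G_t'$ is nonincreasing. Writing $d=b-a$, condition (15) holds with

$$
V(a,b)=\int_a^b[\lambda_0(b)-\lambda_0(y)]\,dy=\int_a^b\left(\frac{y-a}{y}+\frac{y-a}{n-y}\right)dy\le\frac{d^2}{a+d}+d\log\frac{n-a}{n-b}.
$$

The first term is at most $(1+d)^2/(1+a)\le(1+d)^2/s(a)$. If $n-b\ge1$, then $s(a)\le1+n-a\le(2+d)(n-b)$. In that case the second term is at most $d^2/(n-b)\le(1+d)^3/s(a)$. By Lemma 2, these terms contribute at most $C(1+m)^{-3/2}$ to $\nu(V_i)$.

It remains to treat the second term when $i$ is active, $a=X_i$, and $n-b<1$. Let $R_i$ be $n$ minus the largest $X_j\le n-1$ with $j\ne i$, or $R_i=n$ if there is none. Let $L_i=\sum_{j\ne i}(-\log(n-X_j))_+$. No observation lies in $(a,b)$, so $\max(d,m)\le n-a\le R_i$. The term is therefore at most

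$$
R_i(R_i+L_i)\,\mathbb 1\{R_i\ge m\},
$$

which does not depend on $X_i$. We have $\mathrm P(R_i>1+r)\le e^{-r/2}$ and $\mathrm EL_i^2\le3$. By (13) and the Cauchy–Schwarz inequality, the contribution to $\nu(V_i)$ is at most $Ce^{-m/8}$. Lemma 3(ii) now gives $\Delta(Q,\mathrm{id})\le C\gamma(1+m)^{-3/2}$.

**Part (i), second bound.** Since $\Delta\le1$, we may assume $m\ge1$. Let $N_-$ and $N_+$ count the observations in $(0,m)$ and $(n-m,n)$. On $\{N_-\ge1\}$, form $\mathbf X'$ by choosing one of the $N_-$ low observations at random and replacing it with an independent uniform draw from $(n-m,n)$. The resulting sub-probability distribution has density $N_+/(N_-+1)$ with respect to the distribution of $\mathbf X$.

After clipping, $X_{n:k+1}$ equals $X'_{n:k}$ for every $k\le n-1$. Hence $[Z_G(\mathbf X)]\le[Z_{\tilde G}(\mathbf X')]$ for any two references. For increasing $A$, it follows that

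$$
\mathrm P([Z_G]\in A)-\mathrm P([Z_{\tilde G}]\in A)\le\mathrm P(N_-=0)+\mathrm E\frac{|N_+-N_--1|}{N_-+1}.
$$

Here $\mathrm P(N_-=0)\le e^{-m}$ and $\mathrm E(N_+-N_--1)^2=2m+1$. Also,

$$
\mathrm E(N_-+1)^{-2}\le2\,\mathrm E[(N_-+1)(N_-+2)]^{-1}\le2/m^2.
$$

The Cauchy–Schwarz inequality gives $\Delta(G,\tilde G)\le C(1+m)^{-1/2}$. With the first bound and (8), this proves (i).

**Part (ii).** For $\mu=n\tau$, let $N=\#\{i:X_i\le\mu\}$. Given $N=k$ with $1\le k\le n-1$, the distances $R_-=\mu-X_{n:k}$ and $R_+=X_{n:k+1}-\mu$ are independent. Their densities on $(0,\mu)$ and $(0,n-\mu)$ are

$$
\frac k\mu\left(1-\frac y\mu\right)^{k-1}\quad\text{and}\quad\frac{n-k}{n-\mu}\left(1-\frac y{n-\mu}\right)^{n-k-1}. \tag{18}
$$

Choose $\mu=\min(m+1,n/2)$, $k=\lfloor\mu\rfloor$, and $x=k+1/2$. Then $\tau\in(\tau_0,1/2]$ and $1\le k\le n-1$. Stirling's formula gives $\mathrm P(N=k)\ge\mu^{-1/2}/C$. By Bernoulli's inequality, both densities in (18) are at least $1/4$ on $[0,1/2]$.

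Let $\theta=\min\{1,\gamma/(2\mu)\}$. The function $\gamma\lambda_0(y)-\theta y$ is nondecreasing on $[\mu-1/2,\mu+1/2]$. For $a<b$ in that interval, Lemma 3(i) with the reference $e^{\theta y}$ gives

$$
M_Q(a,b;1/2)\ge\frac{a+b}2+\frac1\theta\log\cosh\frac{\theta(b-a)}2\ge\frac{a+b}2+\frac{\theta(b-a)^2}{10}.
$$

Consider the event

$$
N=k,\qquad 1/4\le R_+\le2/5,\qquad R_+\le R_-<R_++\theta/20.
$$

On this event, $\mu-\theta/40<Z_{\mathrm{id}}(x)\le\mu$ and $Z_Q(x)\ge Z_{\mathrm{id}}(x)+\theta/40>\mu$. Its probability is at least $\theta\mu^{-1/2}/C$.

Since $Q$ is convex, $Z_Q\ge Z_{\mathrm{id}}$ always. The difference in (ii) therefore equals $\mathrm P(Z_{\mathrm{id}}(x)\le\mu<Z_Q(x))$, which is at least $\theta\mu^{-1/2}/C\ge r(\gamma,m)/(2C)$. □

### A.3 Proof of Corollary 1.1

*Proof.* Constants here may depend on $F_Y$, $\tau_1$, and $\tau_2$. On the original scale, choose $\eta>0$ such that $L=\log Q'$ is Hölder continuous with exponent $\beta$ on $K=[\tau_1-\eta,\tau_2+\eta]\subset(0,1)$. Extend $L$ continuously by constants outside $K$. Let $G$ be the reference with $G'=e^L$ that equals $Q$ on $K$.

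Take $Y_i=Q(U_i)$. Outside an event of probability at most $(n+1)(1-\eta)^n$, all uniform spacings are at most $\eta$. Every cell that meets $[\tau_1,\tau_2]$ then lies in $K$. Consequently, $Y_{n:x}-Q(\tau)$ and $Z_G(x)-\tau$ have the same sign for all $x$ and all $\tau\in[\tau_1,\tau_2]$. By the argument for (8), it suffices to bound $\Delta(G,\mathrm{id})$ for a fixed $\tau_0>0$ with $[\tau_1,\tau_2]\subset(\tau_0,1-\tau_0)$.

Apply Lemma 3(ii) with $g=1$, $\lambda(y)=L(y/n)$, and $t\in[0,1]$. Since $L$ is bounded and $s(a)\le n$, the integral in (15) is at most

$$
Cd(d/n)^\beta\le Cn^{1-\beta}(1+d)^2/s(a),\qquad d=b-a.
$$

Lemma 2 gives $\Delta(G,\mathrm{id})\le Cn^{1-\beta}(1+n\tau_0)^{-3/2}=O(n^{-1/2-\beta})$. □

### A.4 Proof of Theorem 2

*Proof.* For (i), let $\mu=n\tau$, and use $N$ and $R_\pm$ from (18). The events $Z_Q(k+\epsilon)\le\mu$ and $Z_{\mathrm{id}}(k+\epsilon)\le\mu$ can differ only if $N=k$. The binomial local limit theorem gives $\sigma\,\mathrm P(N=k)\to\phi(z)$.

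Write $Q_n(y)=Q(y/n)$, so that $Q_n''(y)/Q_n'(y)=J(y/n)\,n/[y(n-y)]$. We have $\min(\mu,n-\mu)\ge\sigma^2$, and $J$ is bounded and uniformly continuous. Thus, uniformly over $|y|\le\sigma$,

$$
\frac{Q_n(\mu+y)-Q_n(\mu)}{Q_n'(\mu)}=y+[J(\tau)+o(1)]\frac{y^2}{2\sigma^2}.
$$

Let $\rho=\epsilon/(1-\epsilon)$, and condition on $N=k$. The event for $Z_{\mathrm{id}}$ is $R_-\ge\rho R_+$. The event for $Z_Q$ is

$$
Q_n(\mu)-Q_n(\mu-R_-)\ge\rho\,[Q_n(\mu+R_+)-Q_n(\mu)].
$$

The left side increases with $R_-$. When $R_+\le\sigma^{1/2}$, inverting the expansion shows that this event is

$$
R_-\ge\rho R_++[J(\tau)+o(1)]\frac{\rho(1+\rho)R_+^2}{2\sigma^2},
$$

where the $o(1)$ is uniform in $R_+$.

Both densities in (18) converge locally uniformly to $e^{-y}$, and they are eventually bounded by $2e^{-y/2}$. In particular, $R_+>\sigma^{1/2}$ has conditional probability $o(\sigma^{-2})$. By dominated convergence, $\sigma^2$ times the difference of the conditional probabilities equals

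$$
-J(\tau)\frac{\rho(1+\rho)}2\int_0^\infty y^2e^{-(1+\rho)y}\,dy+o(1)=-J(\tau)\epsilon(1-\epsilon)+o(1).
$$

Multiplying by $\mathrm P(N=k)$ proves (i).

For (ii), A2 gives $Q_n'(y)/Q_n'(1)\to y^{J(0)}$ locally uniformly on $(0,\infty)$. Hence $M_{Q_n}$ converges locally uniformly to the weighted power mean with exponent $1+J(0)$. Also, $(X_{n:k},X_{n:k+1})$ converges in distribution to $(S_k,S_{k+1})$. Each $K_j$ has a continuous distribution, which gives the stated limit.

Power means of two distinct numbers increase strictly with the exponent. If $J(0)\ne0$, then $K_{J(0)}-K_0$ therefore has a constant, nonzero sign. By homogeneity, $\mu$ lies strictly between $K_0$ and $K_{J(0)}$ on a nonempty open set of values of $(S_k,S_{k+1})$. That set has positive probability, so the limit is nonzero. □

### A.5 Proof of Theorem 3

*Proof.* Let $\bar y$ be $y$ clipped to $[c,n-c]$. Define $\bar Q'(y)=Q'(\bar y)$, $\bar G'(y)=G'(\bar y)$, and $\lambda(y)=\lambda_0(\bar y)$.

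Replacing $Q$ with $\bar Q$, or $G$ with $\bar G$, changes the clipped path only if some cell $[a,b]$ meeting $[m,n-m]$ has $a<c$ or $b>n-c$. The case $a<c$ requires an observation in $(0,c)$ and none in $[c,m)$. This has probability at most

$$
c\,[1-(m-c)_+/n]^{n-1}\le2ce^{-m/2}.
$$

The other case is symmetric. Hence $\Delta(Q,G)\le\Delta(\bar Q,\bar G)+8ce^{-m/2}$.

Let $G_t'=\bar Q'e^{t\lambda}$ for $|t|\le\delta$. By (9) and Lemma 3(i), $Z_{G_{-\delta}}\le Z_{\bar G}\le Z_{G_\delta}$, and the same bounds hold for $Z_{\bar Q}$. Thus $\Delta(\bar Q,\bar G)\le\Delta(G_{-\delta},G_\delta)$.

For a cell $[a,b]$, let $d=b-a$ and $\omega=\lambda(b)-\lambda(a)$. Almost everywhere, $\lambda'(y)\le4/[c\,s(y)]$. On the cell, $s(a)\le(1+d)s(y)$. Therefore

$$
\omega\le\frac{4d(1+d)}{c\,s(a)},\qquad e^\omega=\frac{\bar b}{\bar a}\cdot\frac{n-\bar a}{n-\bar b}\le(1+d/c)^2.
$$

On the cell we also have $G_t'(y)/G_t'(a)\le e^{(\Gamma+1)\omega}$. The integral in (15) is thus at most

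$$
d\,\omega\,e^{(\Gamma+1)\omega}\le4c^{-2\Gamma-3}(1+d)^{2\Gamma+5}/s(a).
$$

Lemmas 2 and 3(ii) give the first claim. For the second, take $c=\delta^{1/(2\Gamma+4)}$, or let $c\downarrow0$ if $\delta=0$. □

### A.6 Proof of Theorem 4

*Proof.* We return to the original scale, and constants may depend on $F_Y$. Let $q(z)=Q(\Lambda(z))$ and

$$
\kappa(z)=q''(z)/q'(z)=J(\Lambda(z))+1-2\Lambda(z).
$$

By A2, $\kappa$ is bounded and uniformly continuous, with finite limits at $\pm\infty$. By (12), the derivative of $z\mapsto\log(\hat G'/Q')(\Lambda(z))$ is $\hat\kappa-\kappa$ almost everywhere. Hence $\gamma(Q,\hat G)\le\sup_z|\hat\kappa(z)-\kappa(z)|$.

The Kolmogorov distance between the empirical and true CDFs exceeds $t$ with probability at most $2e^{-2nt^2}$ (Massart, 1990). So, with probability at least $1-2n^{-2}$,

$$
\sup_{0<u<1}\big|F_Y(Y_{n:\lceil nu\rceil})-u\big|\le\sqrt{\log(n)/n}.
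$$

We work on this event, where all of the following bounds are nonrandom.

For $|z|\le z_n+1$, both $\Lambda(z)$ and $1-\Lambda(z)$ are at least $n^{-1/4}/(2e)$. Hence $\hat q(z)=q(z+O(\zeta_n))$ uniformly in that range, with $\zeta_n=n^{-1/4}\sqrt{\log(n)}$. Because $\kappa$ is bounded, $q'$ varies by a bounded factor over intervals of bounded length. Each difference in (11) therefore equals its population counterpart times $1+O(\zeta_n/h)$. Uniformly over $|z|\le z_n$,

$$
\hat\kappa(z)=\frac1h\log\frac{\int_{z-h}^zq'(y+h)\,dy}{\int_{z-h}^zq'(y)\,dy}+O(\zeta_n/h^2).
$$

Since $q'(y+h)/q'(y)=\exp\int_y^{y+h}\kappa$, the first term lies between the minimum and maximum of $\kappa$ on $[z-h,z+h]$. Also, $\zeta_n/h^2=n^{-1/20}\sqrt{\log(n)}\to0$. Uniform continuity of $\kappa$ then controls $|z|\le z_n$, and its limits at $\pm\infty$ control $|z|>z_n$. Thus $\gamma(Q,\hat G)\le\delta_n$ for a nonrandom sequence $\delta_n\to0$.

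Theorem 3 holds for every fixed reference, and so for the realized $\hat G$. For large $n$, take $\eta_n=C_\Gamma\delta_n^{1/(2\Gamma+4)}$ with $\Gamma=\gamma(Q)$. For the finitely many remaining $n$, take $\eta_n=n^{3/2}$. □

### A.7 Proof of Corollary 4.1

*Proof.* Let $D=2\eta_n(1+m)^{-3/2}$, and define the nonrandom set

$$
\Theta^*=\{\theta\in\Theta:|\mathrm P(B_\theta)-(1-\alpha)|\le D\}.
$$

On the event in Theorem 4, (8) gives $|\mathrm P(B_\theta)-\pi_{\hat G}(B_\theta\mid\mathbf Y)|\le D$ for all $\theta$ at once. On that event, therefore, $\hat\theta\in\Theta^*$ and

$$
\bigcap_{\theta\in\Theta^*}B_\theta\ \subset\ B_{\hat\theta}\ \subset\ \bigcup_{\theta\in\Theta^*}B_\theta.
$$

Because the family is nested, the intersection and the union are monotone limits of sequences of events $B_\theta$ with $\theta\in\Theta^*$. Their probabilities are thus within $D$ of $1-\alpha$. The excluded event has probability at most $2n^{-2}$, which gives the bound. Finally, $1+m\le n$ implies $n^{-2}\le n^{-1/2}(1+m)^{-3/2}$. □
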